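\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\bf Proof }}{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\WE}{\mathcal E}

\begin{document}
\title{The Price of Per-Block Threshold Policies\\ in Robust Data Center Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple way to run a data center is to keep the number of active servers of each block between two thresholds that depend on the current load mode.
Weng et al.\ stated that, under a convexity assumption, their robust Markov Decision Process for this problem has an optimal threshold policy.
We show that this fails with two blocks, and we determine how much per-block thresholds can lose.
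We assume a convex nonincreasing quality-of-service cost, linear energy costs, at least one active server per block, and switching costs at most a constant times the block's lowest switch-on cost. We also charge for starting the initial servers.
Some threshold policy is then within a factor $O(\log M\log^2 2h)$ of optimal, where $M$ bounds the block sizes and $h$ is the horizon, for any number of blocks and any rectangular uncertainty sets.
Its thresholds come from a convex program of polynomial size.
We also prove matching lower bounds. With at most $n$ servers and $n$ time steps, the worst-case loss of per-block thresholds is $\Theta(\log^3 n)$, and it is $\Theta(\log n)$ when the transition function is known.

\medskip\noindent\textbf{\textit{Keywords:}} data center control, Markov decision process, threshold policy, robustness, approximation
\end{abstract}

\section{Introduction}

Idle servers waste electricity, but restarting them is costly and future load is hard to forecast.
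Weng, Qiu, Costanzo, Yin and Sinopoli \cite{Weng} model this trade-off as a robust Markov Decision Process (MDP) with $B$ server blocks.
Their main theorem states that a convex quality-of-service (QoS) cost guarantees an optimal threshold policy.
The thresholds would depend only on the time and the load mode, and not on which servers are currently on.

That theorem is false for $B=2$ (Example~\ref{ex:false}).
The reason can be seen in the work of Eberly and Van Mieghem \cite{EVM} on multi-factor investment with continuous capacities and a known model: the optimal control limits of one factor depend on the levels of the others.
It remains to ask how well one can do with thresholds that ignore the current configuration.

Related guarantees concern other controllers or other models.
Albers and Quedenfeld \cite{AQ} give a $(2B+1+\epsilon)$-competitive online algorithm for heterogeneous data centers, and an offline approximation scheme whose running time is exponential in $B$.
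Buchbinder, Chen and Naor \cite{BCN} obtain logarithmic competitive ratios for fractional covering with switching costs. Their algorithm solves a regularized problem around the current configuration at every step.
Coester and Tudose \cite{CT} compute near-optimal policies for Markov requests in time polynomial in the number of configurations, which is exponential in $B$ here.
Closest in spirit, Dehghani et al.\ \cite{Dehghani} show that non-adaptive policies lose a factor at most $3$ in the $k$-server problem with independent requests from known distributions.

In this paper, we answer the question up to constant factors for policies with two thresholds per block.
We work under the assumptions of Section~\ref{sec:def}: convex nonincreasing QoS costs, linear energy costs, at least one active server per block, comparable switching costs within each block, and a charge for the initial servers.
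With at most $M$ servers per block, thresholds lose a factor $O(\log M\log^2 2\kappa)$, where $\kappa$ is the smaller of the horizon and the longest break-even time of a server (Theorem~\ref{thm:upper}).
The policy uses integer server counts, and it can also be written in the form used in \cite{Weng}.
For per-block thresholds, this order cannot be improved in general (Theorem~\ref{thm:lower}).
With known transitions, the tight order is $\log M$ (Theorem~\ref{thm:known}).

These results keep the practical appeal of threshold policies, since the policy stores $2B$ numbers per step and mode and is computed without enumerating configurations.
They also show that model uncertainty makes such policies worse, by exactly two logarithmic factors in the worst case.
We know of no earlier bounds of this kind for robust data center control.

\section{Background and Problem Definition}\label{sec:def}

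We recall the model of \cite{Weng}, state our assumptions and define threshold policies.

\subsection{Data Center Control}

We write $[n]=\{1,\dots,n\}$ and $|z|_+=\max(z,0)$, applied componentwise.
Block $b\in[B]$ has $M_b$ servers, and $M=\max(2,\max_b M_b)$.
As in \cite{Weng}, the set of configurations is $\Omega_x=\prod_b[M_b]$. Its convex hull is $X=\prod_b[1,M_b]$.

A state $(x,\lambda,\theta)$ consists of a configuration, a vector of arrival rates (one per job class) and a mode in a finite set $\Theta$.
An action $a\in\Omega_x$ is the next configuration. At step $t\in[h]$, it costs
\[
c^{QoS}(x,\lambda)+E(t)\cdot x+c^+(t)\cdot|a-x|_+ +c^-(t)\cdot|x-a|_+ ,
\]
where $E(t)$ and $c^\pm(t)$ are nonnegative vectors. The QoS cost of \cite{Weng} is
\begin{equation}\label{eq:qos}
c^{QoS}(x,\lambda)=\min_Q\ \sum_j C_j\lambda_j\sum_b Q_{bj}\,\frac{x_b}{r_bx_b-(Q\lambda)_b}.
\end{equation}
Here $r_b$ is a processing rate, $C_j$ is a weight, and $Q_{bj}$ is the share of class $j$ sent to block $b$.
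The minimum is over the allowed matrices with $(Q\lambda)_b<r_bx_b$ for all $b$, and it is $+\infty$ if there are none.
Our upper bounds do not use this formula. They need only the following.
\begin{description}
\item[(A1)] Each $c^{QoS}(\cdot,\lambda):X\to[0,\infty]$ is convex, lower semicontinuous and nonincreasing. With all servers on, its expectation is finite in every mode.
\item[(A2)] There are $c_b\ge0$ and $\rho\ge1$ such that $c_b\le c_b^+(t)\le\rho c_b$ and $c_b^-(t)\le\rho c_b$ for all $b$ and $t$.
\end{description}
The cost (\ref{eq:qos}) is nonincreasing, and it is convex under the hypothesis of \cite{Weng}. The experiments there have $\rho=1$.
We let $\kappa$ be the least positive integer such that either $\kappa\ge h$, or $c_b\le\kappa E_b(t)$ for all $b$ and $t$.

\subsection{Robust MDP}

After each action, nature picks the law of the next mode $\theta'$ from a nonempty set $\mathcal P_t^\theta$.
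The next arrival rates are drawn from a given law that depends only on $t$ and $\theta'$.
Step $t$ is weighted by $\gamma^{t-1}$, with $0<\gamma<1$.
The value $v_1^\pi(s_1)$ of a policy $\pi$ is its worst-case expected cost over all strategies of nature, which may depend on the history.
The optimal value $v_1^*$ over history-dependent policies is given by robust backward induction \cite{Iyengar,NEG}.

For an initial state $s_1=(x_1,\lambda_1,\theta_1)$, we include the cost of starting the initial servers:
\[
\C(\pi)=c\cdot x_1+v_1^\pi(s_1),\qquad \C^*=c\cdot x_1+v_1^*(s_1).
\]
For $s<t$ and a function $g$ on $\Theta$, we denote by $\WE_{s,t}[g](\theta)$ the supremum of $\E\,g(\theta_t)$ over nature's strategies started from $\theta_s=\theta$.
For $t<h$, the running cost caused by action $a$ at step $t$ is
\[
f_t(a,\theta')=\gamma^t\big(\E[c^{QoS}(a,\lambda_{t+1})\mid\theta_{t+1}=\theta']+E(t+1)\cdot a\big).
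\]

The {\em reduced model} has $c^+(t)=c$ and $c^-(t)=0$.
Up to any step, a block switches off no more servers than it had initially or has switched on.
As the weights $\gamma^{t-1}$ decrease, the cost $\C(\pi)$ lies between $1$ and $2\rho$ times its value in the reduced model.
We therefore prove all upper bounds in the reduced model and multiply them by $2\rho$.

\subsection{Threshold Policy}

A {\em box rule} has thresholds $\underline\tau(\theta)\le\overline\tau(\theta)$ in $\Omega_x$ and chooses
\[
a_b=\min\big(\overline\tau_b(\theta),\max(\underline\tau_b(\theta),x_b)\big)\qquad\text{for each }b.
\]
This is the classical one-block threshold rule, applied to every block.

The multidimensional rule of \cite{Weng}, which we call an {\em orthant rule}, has a target $\tau^k(\theta)\in\Omega_x$ for each $k\in\{-1,1\}^B$.
It moves to $\tau^k(\theta)$ if $k_b(\tau_b^k(\theta)-x_b)\ge0$ for all $b$, and stays at $x$ if no $k$ qualifies.
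We allow several $k$ to qualify when their targets agree, as happens for $B=1$ with two equal thresholds.
A {\em box policy} (resp.\ {\em orthant policy}) uses one such rule at each step.

\section{Near-Optimality of Threshold Policies}

We first show that exact optimality fails. We then construct our policy, bound its cost and explain how to compute it.

\subsection{Threshold Policy in Multidimensional Case}

\begin{example}\label{ex:false}\rm
Take two blocks of six servers, one mode, $h=2$, and one job class that both blocks can serve.
Let $\lambda=1$, $r_b=2$, $C_1=121$, $E_b=1$, $c_1^\pm=100$ and $c_2^\pm=0$.
The objective in (\ref{eq:qos}) is $121\sum_b x_b\psi(Q_b/x_b)$ with $\psi(u)=u/(2-u)$.
It is finite and jointly convex in $(x,Q)$, so the hypothesis of \cite[Theorem~1]{Weng} holds.

By Jensen's inequality, proportional routing is optimal.
The QoS and energy costs of $\sigma$ active servers therefore add up to $\sigma+121\sigma/(2\sigma-1)$.
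On $[2,12]$, this function lies between $72$ and $83$ and has the unique minimizer $\sigma=6$.
Hence, for $i=1,\dots,5$, the only optimal first action from $(i,6)$ is $(i,6-i)$.
These are five different moves, whereas an orthant rule has four targets.
A box rule would give the same second coordinate in all five cases.
So no policy of either kind is optimal.
\end{example}

The proof in \cite{Weng} concludes that staying is optimal whenever no orthant contains its own target.
This overlooks the actions that change some blocks and leave the others alone.

Our policies are built from {\em levels} $L_t(\theta)\in X$.
With $g=2^{\lceil\log_2L_{t,b}(\theta)\rceil}$, the {\em doubling policy} of $L$ is the box policy with
\[
\underline\tau_{t,b}(\theta)=\min(g,M_b),\qquad \overline\tau_{t,b}(\theta)=\min(2g,M_b),
\]
except that at $t=1$ both thresholds equal $\min(2g,M_b)$.
From step $2$ on, $x_b$ has the form $\min(2^i,M_b)$, so it never lies strictly between its thresholds.
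The orthant policy whose targets are the corners of the boxes thus has the same trajectories.

We abbreviate $L_t(\theta_t)$ to $L_t$.
For an integer $i\ge0$ with $2^i<M_b$, a {\em $(b,i)$-upcrossing} is a time interval $[s,t]$ such that
\[
L_{s,b}\le2^{i-1},\qquad 2^{i-1}<L_{u,b}\le2^i\ \text{ for }s<u<t,\qquad L_{t,b}>2^i.
\]
For fixed $(b,i)$, these intervals are disjoint.
The {\em weight} of such an upcrossing is $\gamma^{t-1}c_b2^i$, and $U$ denotes the total weight of all upcrossings.

\begin{lem}\label{lem:doubling}
In the reduced model, under (A1), the doubling policy $\pi$ of $L$ satisfies
\[
\C(\pi)\le\C^*+\sup\E\Big[4\,c\cdot L_1+4\sum_{t<h}f_t(L_t,\theta_{t+1})+U\Big],
\]
where the supremum is over nature's strategies.
\end{lem}
\begin{proof}
The charge $c\cdot x_1$ and the running cost of step $1$ are common to all policies, so they total at most $\C^*$.
The actions satisfy $L_t\le a_t\le4L_t$. Hence $f_t(a_t,\cdot)\le4f_t(L_t,\cdot)$, and the first switch costs at most $4c\cdot L_1$.

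From then on, the servers of block $b$ numbered in $(2^i,2^{i+1}]$ move together.
They are forced on when $L_{t,b}>2^i$, forced off when $L_{t,b}\le2^{i-1}$, and left alone otherwise.
They are off after step $1$ only if $L_{1,b}\le2^{i-1}$.
So each later switch-on of this group ends a $(b,i)$-upcrossing and costs at most its weight.
\end{proof}

\subsection{Finite Horizon}

We choose the levels by adding an entropy term to the robust cost-to-go.
Entropic regularization of switching costs comes from \cite{BCN}, and geometric grids of server counts are used in \cite{AQ}.
The dyadic argument in the second step is that of the Rademacher--Menshov inequality \cite{Doob}, in its variational form \cite{Lewko}.

\begin{thm}\label{thm:upper}
Under (A1) and (A2), there is a doubling policy $\pi$ such that, for every initial state,
\[
\C(\pi)\le182\,\rho\,(1+\ln M)(1+\log_2\kappa)^2\,\C^*.
\]
In particular, both a box policy and an orthant policy achieve this bound.
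\end{thm}
\begin{proof}
We work in the reduced model. Let $\mu=3(1+\ln M)$ and
\[
\|x\|=\sum_bc_b|x_b|,\qquad d(x,y)^2=\sum_bc_b\big(\sqrt{x_b}-\sqrt{y_b}\big)^2 .
\]
Then $d$ satisfies the triangle inequality and $d(x,y)^2\le\|x-y\|$.

\medskip\noindent{\em Step 1: choice of the levels.}
We find levels $L_t(\theta)$ and numbers $W_t(\theta)\ge0$ with $W_1(\theta_1)\le\C^*$ such that, for all $\theta$,
\begin{align}
3W_1(\theta)&\ge c\cdot L_1(\theta),\label{eq:p1}\\
W_t(\theta)&\ge\WE_{t,t+1}\big[f_t(L_t(\theta),\cdot)+W_{t+1}\big](\theta)&&(t<h),\label{eq:p2}\\
W_s(\theta)&\ge\WE_{s,t}\big[\gamma^{t-1}\mu^{-1}d(L_s(\theta),L_t(\cdot))^2+W_t\big](\theta)&&(s<t\le h).\label{eq:p3}
\end{align}

Relax the actions to $X$. That is, set $G_h=0$ and
\begin{align*}
V_t(x,\theta)&=\min_{a\in X}\ \gamma^{t-1}c\cdot|a-x|_+ +G_t(a,\theta),\\
G_t(a,\theta)&=\WE_{t,t+1}\big[f_t(a,\cdot)+V_{t+1}(a,\cdot)\big](\theta).
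\end{align*}
By induction, $G_t(\cdot,\theta)$ is convex, lower semicontinuous, and finite when all servers are on. Define
\[
\Phi(x)=\sum_bc_b\varphi(x_b),\qquad \varphi(z)=\frac z3+\frac{z\ln z-z+1}{3\ln M}.
\]
Let $L_t(\theta)$ minimize $\hat G_t(\cdot,\theta)=G_t(\cdot,\theta)+\gamma^{t-1}\Phi$ over $X$, and let $W_t(\theta)$ be the minimum.
On $[1,M]$ we have $z/3\le\varphi(z)\le z$. This gives (\ref{eq:p1}) and
\[
W_1(\theta_1)\le\min_a\big(c\cdot a+G_1(a,\theta_1)\big)\le c\cdot x_1+V_1(x_1,\theta_1)\le\C^*.
\]

Since $1/3\le\varphi'\le2/3$, we have $c\cdot|y'-y|_+ +\Phi(y)\ge\Phi(y')+\|y'-y\|/3$ on $X$.
Let $y'(\theta')$ attain the minimum defining $V_{t+1}(y,\theta')$. Using $\gamma^{t-1}\Phi\ge\gamma^t\Phi$, we obtain
\begin{equation}\label{eq:step}
\hat G_t(y,\theta)\ge\WE_{t,t+1}\Big[f_t(y,\cdot)+\tfrac13\gamma^t\|y'(\cdot)-y\|+\hat G_{t+1}(y'(\cdot),\cdot)\Big](\theta).
\end{equation}
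Taking $y=L_t(\theta)$ gives (\ref{eq:p2}).

Now write $L=L_t(\theta)$. Optimality of $L$ and convexity of $G_t$ give
$G_t(y,\theta)-G_t(L,\theta)\ge-\gamma^{t-1}\nabla\Phi(L)\cdot(y-L)$ for all $y\in X$. Therefore
\begin{equation}\label{eq:growth}
\hat G_t(y,\theta)-W_t(\theta)\ge\frac{\gamma^{t-1}}{3\ln M}\sum_bc_b\Big(y_b\ln\frac{y_b}{L_b}-y_b+L_b\Big)\ge\frac{\gamma^{t-1}}{3\ln M}\,d(y,L)^2,
\end{equation}
where the last step uses $\ln u\ge2(1-u^{-1/2})$.

Fix $s<t$ and a strategy of nature from $\theta_s=\theta$.
Start from $L_s(\theta)$ and follow the minimizers $y'$ up to step $t$, reaching a random point $y$.
Iterating (\ref{eq:step}) and then applying (\ref{eq:growth}) yields
\[
W_s(\theta)\ge\E\Big[\gamma^{t-1}\Big(\frac{d(L_s,y)^2}{3}+\frac{d(y,L_t)^2}{3\ln M}\Big)+W_t(\theta_t)\Big].
\]
By the Cauchy--Schwarz and triangle inequalities, the inner parenthesis is at least $d(L_s,L_t)^2/\mu$. This proves (\ref{eq:p3}).

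\medskip\noindent{\em Step 2: cost of the upcrossings.}
Take any solution of (\ref{eq:p1})--(\ref{eq:p3}) and any strategy of nature, and put $w_t=\E\,W_t(\theta_t)$.
By (\ref{eq:p2}), the sequence $w_t$ is nonincreasing and $\E\sum_tf_t(L_t,\theta_{t+1})\le w_1$.
Let $\mathcal D_j$ be the set of dyadic intervals $[n2^j,(n+1)2^j]$ contained in $[1,h]$.
Telescoping (\ref{eq:p3}) gives, for each $j\ge0$,
\begin{equation}\label{eq:dyadic}
\E\sum_{[s,t]\in\mathcal D_j}\gamma^{t-1}d(L_s,L_t)^2\le\mu w_1.
\end{equation}

Consider first a $(b,i)$-upcrossing with $t-s>\kappa$. Then $\kappa<h$, so $c_b\le\kappa E_b(u)$ for all $u$.
Its weight is thus at most $2\sum_{s<u<t}\gamma^uE_b(u+1)L_{u,b}$.
Each pair $(u,b)$ occurs for at most one upcrossing, because $L_{u,b}$ determines $i$.
These upcrossings have expected total weight at most $2w_1$.

Consider next a $(b,i)$-upcrossing with $t-s\le\kappa$, and let $q=1+\lfloor\log_2\kappa\rfloor$.
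The interval $[s,t]$ splits into at most $2q$ intervals $[s',t']$ of $\mathcal D_0\cup\dots\cup\mathcal D_{q-1}$.
Let $\eta_i(z)$ be the projection of $\sqrt z$ onto $[2^{(i-1)/2},2^{i/2}]$.
Since $(1-2^{-1/2})^2>1/12$, the Cauchy--Schwarz inequality gives
\[
\gamma^{t-1}c_b2^i\le24q\sum_{[s',t']}\gamma^{t'-1}c_b\big(\eta_i(L_{t',b})-\eta_i(L_{s',b})\big)^2 .
\]
For fixed $(b,i)$, a dyadic interval is used at most once.
Moreover, $\sum_i(\eta_i(z)-\eta_i(z'))^2\le(\sqrt z-\sqrt{z'})^2$.
By (\ref{eq:dyadic}), these upcrossings have expected total weight at most $24q^2\mu w_1$.

Lemma~\ref{lem:doubling} now gives
\begin{equation}\label{eq:final}
\C(\pi)\le\C^*+(12+4+2+24q^2\mu)\,W_1(\theta_1).
\end{equation}
For the levels of Step 1, this is at most $91q^2(1+\ln M)\,\C^*$. Multiplying by $2\rho$ ends the proof.
\end{proof}

\subsection{Solving Method}

The functions $G_t$ serve only to show that (\ref{eq:p1})--(\ref{eq:p3}) has a cheap solution. They need not be computed.
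By (\ref{eq:final}), the following method achieves the bound of Theorem~\ref{thm:upper} from the initial mode $\theta_1$.
\begin{enumerate}
\item Minimize $W_1(\theta_1)$ over $L_t(\theta)\in X$ and $W_t(\theta)\ge0$, subject to (\ref{eq:p1})--(\ref{eq:p3}).
\item Return the doubling policy of $L$.
\end{enumerate}
This program is convex. Indeed, $(\sqrt z-\sqrt{z'})^2=z+z'-2\sqrt{zz'}$ is jointly convex, and $\WE_{s,t}$ is a supremum of averages.
It has $(B+1)h|\Theta|$ variables and, besides the bounds on them, $O(h^2|\Theta|)$ constraints.
Evaluating a constraint takes at most $|\Theta|$ evaluations of $f_t$ or $d$, and $h|\Theta|$ linear maximizations over the sets $\mathcal P_t^\theta$.
There is no loop over $\Omega_x$.
A feasible solution within a factor $1+\epsilon$ of the minimum weakens the bound by at most the same factor.

\section{A Matching Lower Bound}\label{sec:lower}

We now show that box policies need all three logarithms, even with the queueing cost (\ref{eq:qos}).

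\begin{thm}\label{thm:lower}
Let $K$ be a large enough power of $4$, and let $F$ be an integer with $K\le F\le2^K$.
There is an instance with QoS cost (\ref{eq:qos}), satisfying (A1) and (A2) with $\rho=1$, in which $B,M\le2^{O(F)}$, $h\le2^{O(K)}$, and every box policy has
\[
\C(\pi)\ge\Omega(FK^2)\,\C^*.
\]
\end{thm}
The implicit constants are absolute. Consider all instances satisfying (A1) and (A2) with bounded $\rho$, at most $n$ servers in total and $h\le n$.
Theorem~\ref{thm:upper} and the case $F=K$ show that the worst-case ratio of the best box policy is $\Theta(\log^3n)$.

In the construction, each block carries a moving particle, and a job can use the blocks whose particles are at a marked place.
Nature may let the particles run straight or shuffle them, and the mode does not reveal which it has been doing.
A box policy then has to start new blocks all the time, while one initial purchase nearly suffices for a general policy.

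\subsection{Rounds and Requests}\label{sec:rounds}

All blocks have $D+1$ servers, $r_b=1$ and $c_b^-=0$. They start with one server on.
The horizon is $h=2H+1$, and $\gamma^h\ge1/2$. Step $1$ is idle, meaning that it has no load.
{\em Round} $i\in[H]$ consists of steps $2i$ and $2i+1$.
The mode of step $2i$ brings no load, and either is idle or announces a nonempty set $S$ of blocks.
The mode of step $2i+1$ is a flagged copy of it. If $S$ was announced, it brings load $D$ of a class that only $S$ can serve.

As in Example~\ref{ex:false}, this load costs $C_jD\sigma/(\sigma-D)$ if $\sigma=\sum_{b\in S}x_b>D$, and $+\infty$ otherwise. So (A1) holds.
We take $C_j=1/(HD(D+1))$. A policy must then ensure $\sigma>D$, and its total QoS cost is at most $1$.

In our instances, every non-idle mode $\theta$ of round $i$ can follow the all-idle history with positive probability.
For a box policy, let $y_i$ be the configuration at step $2i$ on that history, and put $\hat\tau_i(\theta)=y_i+\underline\tau_{2i}(\theta)$.
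The action from $y_i$ is at most $\hat\tau_i(\theta)$. Hence a box policy of finite cost satisfies
\begin{equation}\label{eq:cover}
\sum_{b\in S}\hat\tau_{i,b}(\theta)>D\qquad\text{whenever $\theta$ announces $S$.}
\end{equation}

\subsection{One Particle}

Write $K=4^m$, $T=2^K$ and $\nu=2^{21}T/K^2$.
The set $Y$ of {\em positions} is the disjoint union of the cycle $\mathbb Z_T$ and of reservoirs $R_0,\dots,R_{m-1}$, with $|R_k|=16^k\nu$.
On the cycle, $|z|$ is the distance to $0$. For $0\le k<m$, let $K_k=K/2^{k+3}$, and define radii by
\[
\alpha_0=1,\qquad\beta_{k+1}=2^{K_k}\alpha_k,\qquad\alpha_{k+1}=2^{K_k}\beta_{k+1}.
\]
All radii are at most $\sqrt T$. The {\em cells} are
\[
\Gamma_0=R_0\cup\{|z|\le1\},\qquad\Gamma_k=R_k\cup\{\beta_k<|z|\le\alpha_k\}\quad(0<k<m),
\]
together with the remaining positions as singletons.
Let $Z_k=R_0\cup\dots\cup R_k\cup\{|z|\le\beta_{k+1}\}$ for $0\le k<m$, let $Z_k=Y$ for $k\ge m$, and let $Z_{-1}=\emptyset$.
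For large $K$, we have $|Z_k|\le2\cdot16^k\nu$.

A particle has a position and a velocity in $\{-1,0,1\}$.
An {\em advance} adds the velocity to a position on the cycle, and does nothing in a reservoir.
A {\em shuffle} redraws the position uniformly in its cell and, independently, redraws the velocity uniformly.

\begin{lem}\label{lem:track}
Let a particle start in $R_0$ and undergo a fixed sequence of operations with at most $T$ advances.
For each $k\ge0$, it ends outside $Z_k$ with probability at most $2^{-k}/8$.
If the last operation is a shuffle, it ends at position $0$ with velocity $1$ with probability at least $2/(9\nu)$.
\end{lem}
\begin{proof}
The particle stays in $R_0$ until the first shuffle, which makes it uniform on $\Gamma_0$.
After that, its position evolves by two kinds of kernels.
A shuffle acts by the average $\Pi$ over cells.
A maximal run of $\ell$ advances acts by $A_\ell u(z)=\frac13(u(z-\ell)+u(z)+u(z+\ell))$ on the cycle, and by the identity elsewhere.
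These kernels are symmetric and stochastic, so from then on every position has probability at most $1/\nu$.

Fix $k<m$. We use a logarithmic cutoff, as in classical capacity estimates.
Let $\phi_w$ be the function on the cycle that equals $1$ for $|z|\le w$, vanishes for $|z|\ge2w$, and is linear in between.
On the cycle, let $\phi$ be the average of $\phi_w$ over $w=2^j\alpha_k$, $0\le j<K_k$.
Set $\phi=1$ on $R_0,\dots,R_k$ and $\phi=0$ on the other reservoirs.
Then $0\le\phi\le1$, $\Pi\phi=\phi$, $\phi=1$ on $\Gamma_k$, and $\phi=0$ outside $Z_k$.
We have $\|\phi_w(\cdot+\ell)-\phi_w\|_2\le\min(\sqrt{8w},\,\ell\sqrt{2/w})$, and these bounds sum over $w$ to at most $15\sqrt\ell$. Therefore
\[
\langle\phi,(I-A_\ell)\phi\rangle=\frac13\sum_{z\in\mathbb Z_T}\big(\phi(z+\ell)-\phi(z)\big)^2\le\frac{75\,\ell}{K_k^2}.
\]
Every eigenvalue $e$ of $A_\ell$ lies in $[-1/3,1]$. For real $u$ and $v$, it thus satisfies
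\[
(eu-v)^2-(u-v)^2=(1-e)\big(2uv-(1+e)u^2\big)\le\tfrac32(1-e)v^2 .
\]
Expanding in an orthonormal eigenbasis gives $\|A_\ell u-\phi\|_2^2\le\|u-\phi\|_2^2+113\,\ell/K_k^2$ for every function $u$.
Also $\|\Pi u-\phi\|_2\le\|u-\phi\|_2$.
Any product $A$ of these kernels with at most $T$ advances therefore has $\|A\phi-\phi\|_2^2\le113\,T/K_k^2$.
So, from its first shuffle in $\Gamma_k$, the particle ends outside $Z_k$ with conditional probability at most
\[
\frac1{|\Gamma_k|}\sum_{y\in\Gamma_k}(\phi-A\phi)(y)\le\sqrt{\frac{113\,T}{K_k^2\,16^k\nu}}\le\frac{2^{-k}}{16}.
\]

If $k\ge1$, the particle may also end outside $Z_k$ without being shuffled in $\Gamma_k$.
Since $Z_{k-1}$ is a union of cells, some run must then take it from $|z|\le\beta_k$ to $|z|>\alpha_k$.
Such a run is longer than $\alpha_k/2$, so the sequence contains at most $2T/\alpha_k$ candidates.
Each starts in $\{|z|\le\beta_k\}$ with probability at most $3\beta_k/\nu$.
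As $K_{k-1}\ge\sqrt K/2$, the total probability is at most $K^22^{-\sqrt K/2}$.
For large $K$, this is below $2^{-m}/16\le2^{-k}/16$, which proves the first claim.

Finally, the particle ends in $Z_0\setminus\Gamma_0$ with probability at most $2\beta_1/\nu\le1/8$.
It thus ends in $\Gamma_0$ with probability at least $3/4$.
A final shuffle makes it uniform over the $3(\nu+3)$ position--velocity pairs of that cell, and $1/(4(\nu+3))\ge2/(9\nu)$.
\end{proof}

We now chain $F$ such systems, so that escaped particles are used again.
A counter $n\in\{0,\dots,N-1\}$, with $N=FT$, increases by one at each advance. No advance is allowed at $n=N-1$.
The current {\em phase} is $p=\lfloor n/T\rfloor$. Phase $p$ has the set of {\em slots}
\[
\Xi_p=Y\times\{-1,0,1\}\times[32^p].
\]
Its {\em entry slots} are those with position in $R_0$.

For $0\le k\le m$ and $p+k+1<F$, identify the slots of $\Xi_p$ with position in $Z_k\setminus Z_{k-1}$ with entry slots of $\Xi_{p+k+1}$.
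Do this so that each entry slot receives at most one earlier slot.
There is enough room in each $\Xi_p$, because $\sum_k2\cdot16^k\,32^{p-1-k}\le32^p$.
Let $\Xi$ be the union of the sets $\Xi_p$ after these identifications. Then $|\Xi|\le2^{O(F)}$.

An operation performed in phase $p$ acts on the first two coordinates of $\Xi_p$ and fixes all other slots.
A particle is {\em exposed} if it lies in the current $\Xi_p$ with position $0$ and velocity $1$.
This system has three properties.
\begin{itemize}
\item[(a)] Both operations preserve the uniform law on $\Xi$.
\item[(b)] Under advances alone, a particle is exposed at most once. Indeed, it visits $0$ at most once in a phase when its velocity is $1$. Its slot is then an entry slot of every later phase that contains it.
\item[(c)] Let a particle start in an entry slot of the current phase. After any fixed sequence of operations ending with a shuffle, it is exposed with probability at least $1/(6\nu)$.
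\end{itemize}
To prove (c), note that the particle begins in an entry slot each phase in which it takes part.
Suppose that it misses the final phase $p$, and let $p-1-k$ be the last phase in which it took part.
It must have ended that phase outside $Z_k$.
By Lemma~\ref{lem:track}, it misses phase $p$ with probability at most $\sum_k2^{-k}/8=1/4$.
The second claim of the lemma then gives the bound $\frac34\cdot\frac2{9\nu}=\frac1{6\nu}$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $H=N^2$ and $D=200H|\Xi|$.
Blocks $1,\dots,D$ have $c_b^+=1$ and $E_b=0$. A spare block $0$ has $c_0^+=0$ and $E_0=1/N$.
The mode of a round is either idle or a pair $(n,\xi)$ with $\xi\in\Xi^D$.
Such a pair announces $S=\{0\}\cup\{b:\xi_b\text{ is exposed}\}$.
From the idle mode, nature may stay idle, or {\em enter} at a counter of its choice with $\xi$ uniform.
From $(n,\xi)$, it may advance all particles, or shuffle them all independently.
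The sizes are as stated in the theorem.

\medskip\noindent{\em The optimal cost is $O(\nu D)$.}
Consider the following policy.
When nature enters, let $\omega\ge3\nu/|\Xi|$ be the fraction of slots that are entry slots of the current phase.
Raise each block whose particle is in such a slot to $\lfloor12\nu/\omega\rfloor+1\le D$ servers, and keep them on.
The expected cost of this purchase is at most $12\nu D$.
In any round where it does not suffice, switch the whole spare block on for the loaded step, at extra cost at most $D/N$.

Draw in advance the entry slots and the outcomes of all possible shuffles, independently for each particle.
A {\em plan} consists of an entry round, an entry counter and a sequence of operations ending with a shuffle. There are at most $HN2^H$ plans.
For a fixed plan, by (c), the number of raised blocks exposed at its end is binomial with mean at least $\omega D/(6\nu)\ge100H$.
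By Chernoff's bound, it is at least $\omega D/(12\nu)$ except with probability $e^{-12H}$.
In that case, these blocks hold more than $D$ servers.

With probability at least $1-1/H$, this holds for all plans at once, and hence for any adaptive choices of nature.
The spare block is then needed only after the entry or an advance, that is, in at most $N$ rounds.
Its expected extra cost is thus at most $D+D/N$.
The remaining costs are at most $D+h/N+1$. Hence $\C^*=O(\nu D)$.

\medskip\noindent{\em Every box policy costs at least $ND/12$.}
Let $\pi$ be a box policy of finite cost. Since $\gamma^h\ge1/2$, every strategy of nature satisfies
\[
\E\Big[\sum_{b\ge1}\max_tx_{t,b}+\frac1N\sum_tx_{t,0}\Big]\le2\,\C(\pi).
\]
Add this inequality for the all-idle strategy to the one for any other strategy, and use $x_{2i+1}\ge\underline\tau_{2i}$. With $i$ ranging over the non-idle rounds, we get
\begin{equation}\label{eq:floors}
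\E\Big[\sum_{b\ge1}\max_i\hat\tau_{i,b}+\frac1N\sum_i\hat\tau_{i,0}\Big]\le4\,\C(\pi).
\end{equation}
For uniform $\xi$, define
\[
u_0(i,n)=\E\,\hat\tau_{i,0}(n,\xi),\qquad u_1(i,n)=\E\sum_{b:\,\xi_b\text{ exposed}}\hat\tau_{i,b}(n,\xi).
\]
By (\ref{eq:cover}), $u_0+u_1\ge D$ on the whole grid $[H]\times\{0,\dots,N-1\}$.

Nature can enter at counter $n$ in round $1$ and shuffle forever.
By (a) and (\ref{eq:floors}), this gives $\sum_iu_0(i,n)\le4N\,\C(\pi)$ for each $n$.
Nature can also follow any diagonal of the grid, by entering at its first point and advancing.
By (a), (b) and (\ref{eq:floors}), the sum of $u_1$ along a diagonal is at most $4\,\C(\pi)$.
There are fewer than $H+N$ diagonals, so
\[
HND\le\big(4N^2+4(H+N)\big)\,\C(\pi)\le12H\,\C(\pi).
\]
It follows that $\C(\pi)/\C^*=\Omega(N/\nu)=\Omega(FK^2)$.\hfill$\Box$

\section{Discussions}

We treat the infinite horizon and the case of known transitions, and then examine assumption (A2).

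\subsection{Infinite Horizon}

\begin{cor}
Let the model be stationary, with (A1), (A2) and $E_b>0$ for all $b$. Let $\kappa=\max(1,\max_b\lceil c_b/E_b\rceil)$.
At the infinite horizon, the bound of Theorem~\ref{thm:upper} holds for a doubling policy that is stationary from step $2$ on.
\end{cor}
\begin{proof}
As $h$ grows, the functions $G_1$ increase to a convex lower semicontinuous function $G$, which is finite when all servers are on.
Increasing limits of lower semicontinuous functions commute with minima over the compact set $X$, as well as with suprema and finite averages.
So $G_t=\gamma^{t-1}G$ satisfies the recursion of Step 1 for all $t$.
Step 1 then gives levels independent of $t$, which satisfy (\ref{eq:p1})--(\ref{eq:p3}) for every $h$, with $W_1(\theta_1)\le\C^*$.
Apply (\ref{eq:final}) and let $h\to\infty$.
\end{proof}

\subsection{Stronger Assumptions}

When the transitions are known, the factor $\log^2 2\kappa$ disappears.
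The upper bound below is Doob's upcrossing argument \cite{Doob} run backward in time.
The lower bound reverses the usual halving example of online covering (see \cite{Alon}).

\begin{thm}\label{thm:known}
Assume (A1), (A2) and that every $\mathcal P_t^\theta$ is a singleton. For each initial state, some doubling policy has
\[
\C(\pi)\le2\rho\,(5+2\lceil\log_2M\rceil)\,\C^*.
\]
Conversely, for each $F\ge1$ there is such an instance with cost (\ref{eq:qos}), $\rho=1$, $B,M\le2^F$ and $h=2F+1$, in which every box policy has $\C(\pi)\ge\Omega(F)\,\C^*$.
\end{thm}
\begin{proof}
In the reduced model, let $a_t$ be optimal actions that depend only on $\theta_1,\dots,\theta_t$. Set $L_t(\theta)=\E[a_t\mid\theta_t=\theta]$.
By the Markov property, $L_t=\E[a_t\mid\mathcal G_t]$, where $\mathcal G_t$ is generated by $\theta_t,\dots,\theta_h$.
Jensen's inequality gives $c\cdot L_1+\E\sum_tf_t(L_t,\theta_{t+1})\le\C^*$.

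Fix $b$, $i$ and $n\le h$, and put $L_0=a_0=0$.
For $t\in[n]$, let $\chi_t=1$ if the sequence $L_{t,b},\dots,L_{n,b}$ exceeds $2^i$ before taking a value at most $2^{i-1}$, and let $\chi_t=0$ otherwise.
A maximal run $\chi_{s+1}=\dots=\chi_t=1$ has $L_{s,b}\le2^{i-1}$ and $L_{t,b}>2^i$.
Distinct $(b,i)$-upcrossings that end by step $n$ start distinct runs.
Since $\chi_t$ is $\mathcal G_t$-measurable, their number $N_n$ satisfies
\begin{align*}
2^{i-1}\E N_n\le\E\sum_{t\le n}\chi_t(L_{t,b}-L_{t-1,b})&=\E\sum_{t\le n}\chi_t(a_{t,b}-a_{t-1,b})\\
&\le\E\sum_{t\le n}|a_{t,b}-a_{t-1,b}|_+ .
\end{align*}
As this holds for every $n$, summation by parts inserts the weights $\gamma^{t-1}$.
Multiplying by $c_b$ and summing over $b$ and $i$ gives $\E U\le2\lceil\log_2M\rceil\,\C^*$.
Lemma~\ref{lem:doubling} yields the upper bound.

For the converse, use the rounds of Section~\ref{sec:rounds} with $H=F$, $B=D=2^{F-1}$, $c_b^+=1$ and $E_b=0$.
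The blocks are the leaves of a complete binary tree.
A non-idle mode of round $i$ is a node of height $i-1$. It announces the leaves below it and is followed by its parent.
The idle mode moves to a uniform node of the right height, with probability $1/2$ in round $1$ and $1/(2F)$ in each later round.
Filling one block of the first announced set serves all requests, so $\C^*=O(D)$.

The all-idle history has probability at least $1/4$, and entry in round $1$ has probability $1/2$.
Conditionally on the latter, a box policy thus has $\E\sum_b\max_i\hat\tau_{i,b}\le(8+4)\,\C(\pi)$.
Given the node of round $i$, each leaf below it is announced for the first time with probability at least $1/2$.
By (\ref{eq:cover}), the same expectation is at least $FD/2$.
\end{proof}

\subsection{Weaker Assumptions}

Without a condition like (A2), box policies can lose a polynomial factor, even with two blocks and known transitions.
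Take two blocks of $D+1$ servers, $h=4$, and let $\epsilon=D^{-1/2}$.
Block $0$ has no switching cost and $E_0=1/\epsilon$.
Block $1$ has $E_1=c_1^-=0$, and $c_1^+(t)$ equals $1$ for $t\le2$ and $D$ afterwards.
Step $2$ gives a warning with probability $\epsilon$.
At step $3$, a single mode announces a load $D$ for step $4$, which both blocks can serve, as in Section~\ref{sec:rounds}.
This mode follows a warning surely, and occurs with probability $\epsilon^2$ otherwise.

Filling block $1$ after a warning, and block $0$ after an unexpected announcement, costs $O(\sqrt D)$.
A box policy must also serve the unexpected announcement, so it does one of three things.
It holds $D/4$ servers at step $3$ without a warning, or it starts $D/4$ servers of block $1$ at that step, or its lower threshold for block $0$ is at least $D/4$.
In the last case, those servers also run after every warning.
Each option costs $\Omega(D)$, so the ratio is $\Omega(\sqrt M)$.

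\section{Conclusion}

Convexity does not make threshold policies optimal once there are two server blocks.
Under the assumptions of Section~\ref{sec:def} with bounded $\rho$, two thresholds per block lose a factor $\Theta(\log^3n)$ in the worst case, and $\Theta(\log n)$ with known transitions.
Thresholds achieving the robust bound come from a convex program of polynomial size.

Some questions remain.
Our lower bounds concern box policies only. For orthant policies, which store $2^B$ targets per mode, we have the same upper bounds and the failure of exact optimality, but not the exact order of the loss.
The instance of Theorem~\ref{thm:lower} has exponentially many modes, and better bounds may hold when $\Theta$ is small.
Finally, we have not optimized the constants, so the guarantees describe growth rates rather than the losses to expect in practice.

\end{document}
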